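# A Simpler Proof that Unsupervised Disentanglement Is Impossible

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is *disentangled* if its coordinates follow the separate factors that generated the data. Locatello et al. (2019, 2020) showed that observations alone cannot determine these factors: every factorized density is preserved by infinitely many bijections whose partial derivatives are all non-zero almost everywhere. Their proof makes the factors Gaussian and applies a specially constructed orthogonal matrix. In this paper, we show that both steps can be dropped. Once the factors are uniform, it suffices to add them all to the first one and then add the result to the others, modulo one. This preserves the distribution, and every partial derivative equals 1 or 2. Our proof covers all factorized densities and yields exact bijections of the support.

## 1. Introduction

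Latent variable models describe an observation $\mathbf{x}$ as the outcome of two draws. A vector of factors $\mathbf{z}$ comes from a prior $P$, and $\mathbf{x}$ then comes from a conditional distribution given $\mathbf{z}$. Disentanglement methods see only $\mathbf{x}$ and aim for a representation in which each coordinate responds to one factor.

Theorem 1 of Locatello et al. (2020), which first appeared in Locatello et al. (2019), explains why this requires inductive biases. Its proof obtains symmetries of an arbitrary factorized prior from those of the Gaussian. On the way to the Gaussian, however, it passes through the uniform distribution, which already has the necessary symmetries.

### 1.1 Our Contributions

- We prove the theorem using addition modulo one, with no Gaussian distribution and no linear algebra.
- We verify bijectivity and the existence of the derivatives for every factorized density, including those whose distribution functions are not invertible on the support.

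### 1.2 Roadmap

Section 2 credits earlier work. Section 3 states the theorem and the construction, Section 4 compares the two proofs, and Section 5 concludes. The proof is in Appendix A, with one exceptional class of supports treated in Appendix B.

## 2. Other Related Work

Reducing to uniform variables with distribution functions, and then applying a measure-preserving map of the cube, is a classical way to obtain spurious solutions in non-linear independent component analysis (ICA) (Darmois, 1951; Hyvärinen and Pajunen, 1999). We share this framework with Locatello et al. (2019, 2020), whose proof is the closest earlier work and the simplest previous proof of the full statement that we know of. Khemakhem et al. (2020, Appendix D.1) argue unidentifiability along the same Gaussian route, and Gresele et al. (2021) study the resulting "rotated-Gaussian" maps. Radius-dependent rotations give other examples (Hyvärinen and Pajunen, 1999; Buchholz et al., 2022; Ghosh et al., 2022). On the cube, these equal the identity outside a ball, so their Jacobians have zero entries on a set of positive measure.

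Our ingredients are also classical. In two dimensions, our map of the cube is the cat map of Arnold and Avez (1968), up to a translation and a null set. Shifting some coordinates by a function of the others is the additive coupling of Dinh et al. (2014), and Rezende et al. (2020) build related flows on tori. Yeredor (2010) showed that uniform sources are the obstruction to identifiability for linear ICA over finite fields of prime order. Our contribution is the use of such modular additions to prove the theorem below.

## 3. Impossibility Result

We ask whether a factorized prior can be preserved by a map that mixes every factor into every other. Theorem 1 says that it always can.

**Theorem 1** (Locatello et al., 2019, 2020). *Let $d>1$ and let $\mathbf{z}\sim P$ have a density $p(\mathbf{z})=\prod_{i=1}^d p_i(z_i)$. There are infinitely many bijections $f:\operatorname{supp}(\mathbf{z})\to\operatorname{supp}(\mathbf{z})$ such that*

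*(i) for all $i$ and $j$, the derivative $\partial f_i(\mathbf{u})/\partial u_j$ exists and is non-zero almost everywhere;*

*(ii) $f(\mathbf{z})\sim P$, that is, $P(f(\mathbf{z})\le\mathbf{u})=P(\mathbf{z}\le\mathbf{u})$ for every $\mathbf{u}$.*

The support $S=S_1\times\dots\times S_d$ is the smallest closed set of probability one, and difference quotients of $f$ are taken within $S$. "Almost everywhere" refers to $P$, or equivalently to Lebesgue measure on $\{p>0\}$. This is also its meaning in the original proof, where $\partial f_i/\partial u_j$ contains the factor $p_j(u_j)$.

A model that draws $\hat{\mathbf{z}}\sim P$ and generates $\mathbf{x}$ from $f^{-1}(\hat{\mathbf{z}})$ has, by (ii), the same prior and the same data distribution as the original model. By (i), each of its factors depends on all the original ones. A learner that sees only $\mathbf{x}$ cannot tell which model produced the data.

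The construction is as follows. We turn the factors into independent uniform variables $v_1,\dots,v_d$, pick any $t\in[0,1)$, and set

$$
w_1=t+v_1+\dots+v_d,\qquad w_i=v_i+w_1\quad(i\ge2)\qquad\pmod 1 .
$$

Each assignment cyclically shifts one coordinate while holding the others fixed, so it can be undone and it keeps the vector uniform. Each $w_i$ contains each $v_j$ with coefficient 1 or 2. Transforming back to the original marginals gives $f$, and varying $t$ gives the infinite family.

## 4. What Makes This Proof Simpler?

Both proofs begin and end with the marginal distribution functions. They differ in what happens in between.

| | Locatello et al. (2020) | This paper |
|---|---|---|
| Auxiliary distributions | Uniform and Gaussian | Uniform |
| Reason the law is preserved | Orthogonal invariance of the Gaussian | Swapping two intervals preserves length |
| Mixing map | Householder matrix, checked to be orthogonal with no zero entry | Additions |
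| Derivatives on the cube | Matrix entries times ratios of derivatives of the normal quantile function | 1 or 2 |

The original proof also takes as given that the distribution functions map the support bijectively onto the cube. This can fail: if $S_i$ has a bounded gap, both ends of the gap receive the same value. Our handling of endpoints, including all of Appendix B, addresses this point, which arises for either mixing map.

### 4.1 Implications

The simpler maps also hide the factors statistically. If we fix every input except $v_j$, then $w_i$ equals $v_j+c$ or $2v_j+c$ modulo one for some constant $c$, and so it is still uniform. Hence each $f_i(\mathbf{z})$ is independent of any $d-1$ of the factors. In particular, the matrix of pairwise mutual informations between $f(\mathbf{z})$ and $\mathbf{z}$ is zero, although $f(\mathbf{z})$ determines $\mathbf{z}$.

## 5. Conclusions

We derived the impossibility theorem from the invariance of length under cyclic shifts. Our maps jump where a sum wraps around, which the theorem permits. If smooth maps are wanted in addition, and the density is smooth and positive on $\mathbb{R}^d$, the Gaussian construction provides them.

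## Appendix A. Proof of Theorem 1

We use Lebesgue's theorem that a real function on an interval that is monotone, or of bounded variation, is differentiable outside a set of Lebesgue measure zero (Folland, 1999, Section 3.5).

**Mixing the cube.** For $v\in(0,1)$ and $c\in\mathbb{R}$, let $v\oplus c$ be the fractional part of $v+c$, or $1-v$ if $v+c$ is an integer. The map $v\mapsto v\oplus c$ is the identity for integer $c$. Otherwise, it cuts $(0,1)$ at one point, swaps the two pieces, and puts the cut point back between them. It is therefore a length-preserving bijection of $(0,1)$.

For $t\in[0,1)$, define $\mathbf{w}=T_t(\mathbf{v})$ by the successive updates

$$
w_1=v_1\oplus(t+v_2+\dots+v_d),\qquad w_i=v_i\oplus w_1\quad(i=2,\dots,d).
$$

Each update shifts one coordinate by an amount that depends only on the others. Hence $T_t$ is a bijection of $(0,1)^d$, and it preserves volume by Fubini's theorem. Write $s=t+v_1+\dots+v_d$. Off the finitely many hyperplanes where $s$ or some $s+v_i$ is an integer, $T_t(\mathbf{v})$ differs from $(s,\,s+v_2,\dots,s+v_d)$ by a locally constant integer vector. Thus $\partial w_i/\partial v_j\in\{1,2\}$ almost everywhere, and distinct values of $t$ give maps that differ almost everywhere.

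**Moving to the support.** Let $F_i$ be the distribution function of $z_i$, which is continuous. Let $Q_i(v)=\min\{u:F_i(u)=v\}$ for $v\in(0,1)$ be its quantile function. Then:

- **(a)** $F_i(Q_i(v))=v$, and $Q_i(v)\in S_i$ because $F_i<v$ to the left of $Q_i(v)$.
- **(b)** $Q_i$ sends the uniform distribution to the law of $z_i$, because $Q_i(v)\le u$ if and only if $v\le F_i(u)$.
- **(c)** $F_i$ and $Q_i$ are differentiable Lebesgue-almost everywhere, because they are monotone.

Let $F$ and $Q$ apply these functions coordinatewise. By (a), $Q$ is a bijection from $(0,1)^d$ onto a set $D\subseteq S$, with inverse $F|_D$. Therefore

$$
f=Q\circ T_t\circ F\ \text{ on } D,\qquad f=\mathrm{id}\ \text{ on } S\setminus D
$$

is a bijection of $S$, and it is different for each $t$. By (b) and independence, we may take $\mathbf{z}=Q(\mathbf{v})$ with $\mathbf{v}$ uniform on the cube. Then $\mathbf{w}=T_t(\mathbf{v})$ is uniform, so $f(\mathbf{z})=Q(\mathbf{w})\sim P$. This proves (ii).

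**Differentiating.** Since $v_i$ and $Q_i(v_i)$ have densities, (c) shows that $Q_i'(v_i)$ and $F_i'(Q_i(v_i))$ exist almost surely. Their product is 1 by (a), so neither is zero. The same holds with $w_i$ in place of $v_i$. By the chain rule, almost surely,

$$
\frac{\partial (Q\circ T_t\circ F)_i}{\partial u_j}(\mathbf{z})
=Q_i'(w_i)\cdot\frac{\partial w_i}{\partial v_j}\cdot F_j'(z_j)\neq0 .
$$

This is the derivative of $f$ if $D=S$. It is also the derivative of $f$ whenever $\mathbf{z}$ is interior to $S$. Indeed, $F_i$ is strictly increasing near each interior point $u$ of $S_i$, so $u=Q_i(F_i(u))$ and $D$ contains the interior of $S$. Thus (i) holds if $P(\partial S)=0$ or if $D=S$. When $P(\partial S)>0$, Appendix B arranges that $D=S$. ∎

## Appendix B. Supports Whose Boundary Has Positive Probability

This case occurs, for example, when some $S_i$ is a Cantor set of positive length. We change $F_i$ and $Q_i$ at countably many points so that $Q_i$ maps onto $S_i$ and (a)–(c) still hold. Appendix A then applies with $D=S$, where it uses no other property of these functions. The device is the familiar shift in Hilbert's hotel.

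If $u\in S_i$ is not an endpoint of a component of $\mathbb{R}\setminus S_i$, then $F_i(u')<F_i(u)<F_i(u'')$ whenever $u'<u<u''$, so $u=Q_i(F_i(u))$. Hence the image $D_i$ of $Q_i$ misses at most countably many points $e_1,e_2,\dots$ of $S_i$.

Every neighborhood of $e_n$ has positive probability, so it contains infinitely many points of $D_i$. As $F_i$ is continuous, we can choose pairwise distinct points $u_{n,k}\in D_i$, for $n,k\ge1$, with

$$
|u_{n,k}-e_n|+|F_i(u_{n,k})-F_i(e_n)|<2^{-n-k}.
$$

Put $u_{n,0}=e_n$. Let $\sigma$ send $u_{n,k}$ to $u_{n,k+1}$ for all $k\ge0$ and fix every other real number. Then $\sigma$ maps $S_i$ bijectively onto $D_i$.

Replace $F_i$ by $F_i\circ\sigma$ and $Q_i$ by $(\sigma|_{S_i})^{-1}\circ Q_i$. The new $Q_i$ maps onto $S_i$, and (a) holds. Only countably many values have changed, so (b) holds. By the displayed bound, the changes are absolutely summable. Each new function is therefore the old one plus a function of bounded variation, so (c) holds. ∎

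## References

V. I. Arnold and A. Avez. *Ergodic Problems of Classical Mechanics*. Benjamin, 1968.

S. Buchholz, M. Besserve, and B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2208.06406.

G. Darmois. Analyse des liaisons de probabilité. In *Proceedings of the International Statistical Conferences 1947*, page 231, 1951.

L. Dinh, D. Krueger, and Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.

G. B. Folland. *Real Analysis: Modern Techniques and Their Applications*. Wiley, second edition, 1999.

S. Ghosh, L. Gresele, J. von Kügelgen, M. Besserve, and B. Schölkopf. On pitfalls of identifiability in unsupervised learning. A note on: "Desiderata for representation learning: A causal perspective". arXiv:2202.06844, 2022.

L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, and M. Besserve. Independent mechanism analysis, a new concept? In *Advances in Neural Information Processing Systems*, 2021. arXiv:2106.05200.

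A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3):429–439, 1999.

I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. In *International Conference on Artificial Intelligence and Statistics*, 2020. arXiv:1907.04809.

F. Locatello, S. Bauer, M. Lucic, G. Rätsch, S. Gelly, B. Schölkopf, and O. Bachem. Challenging common assumptions in the unsupervised learning of disentangled representations. In *International Conference on Machine Learning*, 2019. arXiv:1811.12359.

F. Locatello, S. Bauer, M. Lucic, G. Rätsch, S. Gelly, B. Schölkopf, and O. Bachem. A sober look at the unsupervised learning of disentangled representations and their evaluation. *Journal of Machine Learning Research*, 21, 2020. arXiv:2010.14766.

D. J. Rezende, G. Papamakarios, S. Racanière, M. S. Albergo, G. Kanwar, P. E. Shanahan, and K. Cranmer. Normalizing flows on tori and spheres. In *International Conference on Machine Learning*, 2020. arXiv:2002.02428.

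A. Yeredor. Independent component analysis over Galois fields. arXiv:1007.2071, 2010.
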